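\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lt}{\tilde{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Regularization Threshold for\\ Global Convergence of SGD on Two Layer Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Frobenius norm regularization is needed for plain mini-batch SGD to minimize the squared loss of a depth $2$ net from every initialization. For every width and every fixed outer layer we give a closed formula for the threshold, in terms of bounds on the data and on the derivatives of the activation. Above it, the last iterate of a single run is $\epsilon$-optimal in expectation after $O(1/\epsilon)$ steps, with explicit constants that do not involve the width, the dimension or the sample size. Unbounded gates such as SoftPlus are covered. Below it, there are an admissible activation and a data set on which SGD is trapped. When the labels are too large for exact convergence, we find the exact worst-case approximation ratio of SGD. From a Gaussian initialization any regularization strength $\lambda>0$ suffices once the width is of order $\lambda^{-2}$. The proofs treat the discrete algorithm directly and rest on a global Polyak--\L ojasiewicz inequality for the regularized loss.
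\end{abstract}

\section{Introduction}

Neural nets are routinely trained by Stochastic Gradient Descent (SGD) with weight decay. Most proofs that such training reaches a global minimum need either a width that grows with the sample size or a model for the data. Gopalani and Mukherjee \cite{GM} proposed that regularization can replace both assumptions. They considered the nets $x\mapsto a^\top\sigma(Wx)$ with a fixed outer layer $a$, a bounded smooth activation with $|\sigma'|\le M_D$, and inputs of norm at most $B_x$. Suppose that the coefficient $\lambda$ of the penalty in the regularized squared loss $\Lt$ exceeds
\[
\lambda_c=2M_D^2B_x^2\norm{a}_2^2 .
\]
Their main theorem states that, for a fixed horizon $T$ and a step-size $s$ that is small in terms of $\epsilon$ and $T$,
\begin{equation}\label{eq:GM}
\E\Lt(W^{T/s})-\min\Lt\le\epsilon+C(s,\Lt)\,\norm{\pi_{\rm init}-\pi_s}_{L^2(1/\pi_s)}\,e^{-\lambda_sT}.
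\end{equation}
Here $\pi_{\rm init}$ is the density of the initial weights, $\pi_s\propto e^{-2\Lt/s}$ is the Gibbs measure and $\lambda_s$ is its spectral gap.

The bound (\ref{eq:GM}) gives convergence only when its last term is small. This asks the initial law to be close to $\pi_s$, which is itself concentrated near the unknown minimizers. The dependence of the constants on the size of the net is not estimated. The convergence of SGD for SoftPlus gates, and an analysis that does not pass through a diffusion, are posed as open problems in \cite{GM}.

We remove the condition on the initialization, answer these two questions, and find the exact range of $\lambda$ in which this can be done.

\begin{theorem}[Informal Statement of Corollary \ref{cor:exact}]
Let $\sigma'$ be $M_D'$-Lipschitz with values in an interval of length $\omega$. Let the labels be within $B$ of the output of the net at $W=0$, and put
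\[
\lambda_\star=B_x^2\,\max\Big\{\tfrac14\,\omega^2\norm{a}_2^2,\;M_D'\norm{a}_\infty B\Big\}.
\]
If $\lambda>\lambda_\star$, then at any width, on any such data and from any $W^0$, SGD has expected excess loss at most $\epsilon$ after $O(1/\epsilon+\log(1+\norm{W^0}))$ steps. If $\lambda<\lambda_\star$, then for some such activation and data SGD fails from an open set of initializations.
\end{theorem}

For sigmoid, tanh and SoftPlus the first term of $\lambda_\star$ equals $\lambda_c/8$. On isotropic inputs in $\R^d$ our general result, Theorem \ref{thm:main}, lowers it to $\lambda_c/(8d)$. The second term is of order $p^{-1/2}$ for a net of width $p$ with outer weights $\pm p^{-1/2}$. It has no counterpart in $\lambda_c$, and we show that it cannot be dropped, even for sigmoid or tanh. The first term is needed only for badly chosen initial weights. From a Gaussian initialization the threshold tends to zero with the width (Corollary \ref{cor:gauss}).

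The convergence results come from the following property of the loss, which takes the place of the Villani condition used in \cite{GM}.

\begin{lemma}[Informal Statement of Lemma \ref{lem:PL}]
If $\lambda>\lambda_\star$, then $\norm{\nabla\Lt}^2\ge\nu(\Lt-\min\Lt)$ on the whole weight space, with $\nu=\frac{\lambda}{8}(1-\lambda_\star/\lambda)^3$.
\end{lemma}

\paragraph{Organization} Section \ref{sec:rel} discusses earlier work, and Section \ref{sec:setup} states the results. Section \ref{sec:geom} explains the geometric method and proves Lemma \ref{lem:PL}. The two convergence theorems are proved in Sections \ref{sec:proofmain} and \ref{sec:proofwide}, and the matching counterexamples are built in Section \ref{sec:traps}. Section \ref{sec:conc} lists what remains open. Three appendices contain the supporting calculations.

\section{Related Work}\label{sec:rel}

\paragraph{Review of Provable Training at Large Width.} In the neural tangent kernel regime, gradient methods started at random weights interpolate the data \cite{ALS,OS}. The width has to grow with the sample size, and the inputs have to be non-degenerate. Mean-field analyses \cite{CB,MMN} work in the limit of infinite width. More recently, \cite{TGHSS} proved that regularized Langevin dynamics on deep nets reaches a small loss floor, again with a width that grows with the sample size. For overparameterized nets, \cite{WKB} showed under a separation hypothesis that gradient descent with weight decay visits a neighbourhood of the zero-loss set. Our target is the minimum of the regularized loss, and the net need not be able to interpolate.

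\paragraph{Review of Provable Training at Any Width Using Regularization.} The closest work is \cite{GM}, together with its analogue for the logistic loss \cite{GJM}. Both use the analysis in \cite{SSJ} of a diffusion with isotropic noise. In \cite{KJM}, Langevin Monte Carlo is shown to learn the same nets above the same threshold $\lambda_c$, following the approach of \cite{RRT}. That algorithm injects Gaussian noise, and its step count depends on the number of weights and on the Poincar\'e constant of the Gibbs measure. For attention and low-rank adaptation, \cite{SKFMS} allows any regularization strength by using penalties that grow faster than quadratically. The guarantee there is for the diffusion, and the time bound is exponential in $1/\epsilon$. We study SGD without added noise and with the ordinary quadratic penalty.

\paragraph{Related Work on the Geometry of Least Squares.} Chavent \cite{Ch91,Ch09} analyzed nonlinear least squares through the curvature and the deflection (the largest angle between two tangents) of the images of line segments. He showed that there are no spurious stationary points if the deflection is at most $\pi/2$ and the optimal residual is below the radius of curvature. We take this viewpoint from him, and the absence of spurious stationary points for $\lambda>\lambda_\star$ should be regarded as an instance of his principle. Our Lemma \ref{lem:two} is a quantitative form of it, which holds at non-stationary points and beyond the radius of curvature. We prove it from scratch and show that the resulting thresholds are attained by neural nets.

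Several other ingredients are known. That the curvature of a shallow net scales with its largest outer weight is used in \cite{LZB,RK,LJY}. Rates for SGD on globally smooth functions under the Polyak--\L ojasiewicz (PL) inequality are standard \cite{Polyak,KNS}. So are moment bounds from dissipativity \cite{RRT} and the confinement of SGD by a stopped supermartingale \cite{MHKC}.

\section{Setup and Main Results}\label{sec:setup}

Weight matrices carry the Frobenius norm $\norm{\cdot}$ and its inner product. On $\R^n$ we use $\ip{u}{v}_n=\frac1n\sum_iu_iv_i$ and the associated norm $\norm{\cdot}_n$. We write $t_+=\max\{t,0\}$.

\begin{definition}[\textbf{SGD on Depth-2 Nets}]\label{def:sgd}
Fix $a\in\R^p\setminus\{0\}$ and data $(x_i,y_i)\in\R^d\times\R$, $i=1,\dots,n$, with $\norm{x_i}_2\le B_x$ and the $x_i$ not all zero. For $W\in\R^{p\times d}$ and $\lambda>0$, define the residual $r(W)\in\R^n$ and the loss by
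\[
r_i(W)=a^\top\sigma(Wx_i)-y_i,\qquad \Lt(W)=\tfrac12\norm{r(W)}_n^2+\tfrac\lambda2\norm{W}^2 .
\]
SGD with step-sizes $s_k$ is the iteration
\[
W^{k+1}=W^k-s_kG^k,\qquad G^k=\frac1b\sum_{i\in\mathcal B_k}r_i(W^k)\nabla r_i(W^k)+\lambda W^k .
\]
The mini-batches $\mathcal B_k$ have an arbitrary size $b\ge1$. Each is sampled uniformly and independently of the past.
\end{definition}

\begin{definition}[\textbf{Admissible Activations}]\label{def:act}
The activation $\sigma$ is differentiable, and there are positive constants $M_D,M_D',\omega$ such that for all $z,z'\in\R$,
\[
|\sigma'(z)|\le M_D,\qquad |\sigma'(z)-\sigma'(z')|\le\min\{\omega,\;M_D'|z-z'|\}.
\]
\end{definition}

One can always take $\omega=2M_D$, and $\omega=M_D$ if $\sigma$ is monotone. Every activation allowed in \cite{GM} is admissible, and so are SoftPlus, GELU and SiLU.

\begin{definition}[\textbf{Constants of the Problem}]\label{def:const}
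Let $\kappa_m=\max_{\norm{v}_2=1}(\frac1n\sum_i|v^\top x_i|^m)^{1/m}$, so that $\kappa_2\le\kappa_4\le B_x$. Put
\[
K=M_D\norm{a}_2B_x,\qquad \Omega=\omega\norm{a}_2\,\kappa_2,\qquad H=M_D'\norm{a}_\infty\kappa_4^2,
\]
\[
\beta=K^2+\lambda,\qquad \lambda_0=\Omega^2/4 .
\]
Let $Y=\norm{r(0)}_n$, and let $B>0$ satisfy $|r_i(0)|\le B$ for all $i$. Finally let $\rho(W)=(2\Lt(W))^{1/2}$, let $W^*$ be a global minimizer of $\Lt$, and put $\rho_*=\rho(W^*)$.
\end{definition}

A minimizer exists because $\Lt$ is coercive, and $\rho_*\le Y\le B$. If $|y_i|\le B_y$, one can take $B=B_y+|\sigma(0)\sum_ja_j|$. This is $B_y$ for tanh, and also whenever the outer weights sum to zero.

\begin{lemma}[\textbf{A PL Inequality for the Regularized Loss}]\label{lem:PL}
Let $q\in(0,1)$ and $\delta\in(0,1]$. Put $\nu=\delta(1-q)^2\lambda/8$ and
\begin{equation}\label{eq:Lambda}
\Lambda=\begin{cases}\min\Lt&\text{if } H\rho_*\le(1-\delta)\lambda,\\[4pt]
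\dfrac{1+\delta}{2}\Big(\rho_*+\dfrac{2q}{1-q}\big(\rho_*-\lambda/H\big)_+\Big)^2&\text{otherwise.}\end{cases}
\end{equation}
Then
\[
\norm{\nabla\Lt(W)}^2\ge\nu\,(\Lt(W)-\Lambda)
\]
at every $W$ with $\min\{\Omega,H\norm{W-W^*}\}^2\le4q\lambda$. In particular, if $\lambda>\lambda_0$ and $q=\lambda_0/\lambda$, this holds at every $W$.
\end{lemma}

\begin{theorem}[\textbf{SGD at Any Width, on Any Data, from Any Initialization}]\label{thm:main}
Let $\lambda>\lambda_0$, $q=\lambda_0/\lambda$ and $\delta\in(0,1]$, and let $\nu,\Lambda$ be as in Lemma \ref{lem:PL}. Put
\[
\mu=\lambda-\lambda_0,\qquad P=\beta B/\mu,\qquad N=\beta P^2(3\beta+8HP).
\]
Take any $W^0\in\R^{p\times d}$ and any $0<s\le\mu/(26\beta^2)$, and let $k_0=\lceil\frac{2}{\mu s}\log(1+\beta\norm{W^0}^2/P^2)\rceil$.
\begin{enumerate}
\item[(a)] With the constant step-size $s$, for all $k\ge0$,
\[
\E\Lt(W^{k_0+k})-\Lambda\le3P^2e^{-\nu sk}+\frac{N}{\nu}\,s .
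\]
\item[(b)] With step-size $s$ for the first $k_0$ steps and $s_{k_0+k}=s/(1+\nu sk/2)$ afterwards, for all $k\ge1$,
\[
\E\Lt(W^{k_0+k})-\Lambda\le\frac1k\max\Big\{\frac{6P^2}{\nu s},\frac{4N}{\nu^2}\Big\}.
\]
\end{enumerate}
If $\lambda>H\rho_*$, and in particular if $\lambda>HY$, then $\Lambda=\min\Lt$ for every $\delta\le1-H\rho_*/\lambda$. For arbitrary labels, $\Lambda\le(1+\delta)\big(\frac{1+q}{1-q}\big)^2\min\Lt$.
\end{theorem}

The next theorem shows that neither condition on $\lambda$, nor the factor $(\frac{1+q}{1-q})^2$, can be improved. Call $W^\circ$ a \emph{trap} if it is the centre of a ball on which $\Lt\ge\Lt(W^\circ)$ and which SGD with step-sizes at most $1/\beta$ never leaves.

\begin{theorem}[\textbf{Matching Lower Bounds}]\label{thm:lower}
Fix any $a\ne0$ and any positive $\omega,M_D',B_x,\lambda$. Let $n=d=1$ and $x_1=B_x$, so that $\kappa_2=\kappa_4=B_x$. In each case below there are a label and a bounded $C^\infty$ activation, admissible with the given $\omega$ and $M_D'$, with the stated property.
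\begin{enumerate}
\item[(i)] If $\lambda<\lambda_0$: we have $r(0)=0$, so $\min\Lt=0$, and there is a trap with positive loss.
\item[(ii)] If $q=\lambda_0/\lambda<1$ and $1\le A<(\frac{1+q}{1-q})^2$: there is a trap with loss greater than $A\min\Lt$.
\item[(iii)] If $B>\lambda/H$: we have $|r_1(0)|=B$, the activation is monotone, and $0$ is a trap but not a global minimizer.
\end{enumerate}
Moreover, let $\sigma$ be sigmoid or tanh and let $B\ge\max\{20\norm{a}_\infty,200\lambda/\norm{a}_\infty\}$. Then there are two data points with $d=1$, $|x_i|\le1$ and $|r_i(0)|\le B$ for which $0$ is a non-global local minimizer with positive definite Hessian.
\end{theorem}

\begin{corollary}[\textbf{The Exact Threshold}]\label{cor:exact}
Fix $a,\omega,M_D',B_x,B$, and let $\lambda_\star=B_x^2\max\{\frac14\omega^2\norm{a}_2^2,\,M_D'\norm{a}_\infty B\}$.

If $\lambda>\lambda_\star$, then for every activation and data set obeying these bounds and every $W^0$, SGD with the step-sizes of Theorem \ref{thm:main}(b) satisfies
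\[
\E\Lt(W^k)-\min\Lt\le\epsilon\qquad\text{for all } k\ge C\big(1/\epsilon+\log(2+\norm{W^0})\big).
\]
Here $s=\mu/(26\beta^2)$, $\delta=1-\lambda_\star/\lambda$, and $C$ depends only on $\lambda,\lambda_\star,K,B$.

If $\lambda<\lambda_\star$, then some activation and data set obeying these bounds have a trap that is not a global minimizer.
\end{corollary}

\begin{proof}
We have $\lambda_0\le\lambda_\star$ and $H\rho_*\le HB\le\lambda_\star$. So the first claim is Theorem \ref{thm:main}(b) with $\Lambda=\min\Lt$. The second follows from parts (i) and (iii) of Theorem \ref{thm:lower}.
\end{proof}

Some comments on these statements are in order.

\emph{Firstly,} $\lambda_0\le\lambda_c/2$, so Theorem \ref{thm:main} applies to every problem covered by (\ref{eq:GM}). For monotone gates $\lambda_0=\lambda_c\kappa_2^2/(8B_x^2)$, which is $\lambda_c/(8d)$ when the inputs have second moment matrix $B_x^2I/d$. In the example of \cite{GM}, with sigmoid gates and $\norm{a}_2B_x=1$, one has $\lambda_c=1/8$. With outer weights of equal size we get $\lambda_\star=\max\{1/64,\,B_xB/(6\sqrt{3p})\}$.

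\emph{Secondly,} when $\lambda<H\rho_*$, Theorem \ref{thm:main} guarantees only an approximate minimum. Theorem \ref{thm:lower} shows that this is unavoidable from arbitrary initial weights, however large $\lambda/\lambda_c$ is. This does not contradict (\ref{eq:GM}), whose last term need not be small.

\emph{Thirdly,} the theorem does not come from the penalty making the loss convex. Take SoftPlus gates, $n=d=1$, $x_1=1$ and $a_1<0<a_2$. If $W_1=0$ and $W_2\to\infty$, then $\partial^2\Lt/\partial W_1^2=\lambda+a_1^2/4+a_1r_1(W)/4\to-\infty$. So for every $\lambda$ this loss is neither convex nor globally smooth.

\emph{Finally,} the bounds hold for all times, and the step-size does not depend on a horizon. When $\lambda>H\rho_*$, inequality (\ref{eq:taylor}) below gives $\Lt(W)-\min\Lt\ge\frac12(\lambda-H\rho_*)\norm{W-W^*}^2$. The weights then converge to the unique minimizer in mean square at the same rate.

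\subsection{Arbitrarily Weak Regularization from a Standard Initialization}

The condition $\lambda>\lambda_0$ can be dropped if the residual is moderate on the segment from $0$ to $W^0$. Define
\[
\bar Y=\max_{0\le t\le1}\norm{r(tW^0)}_n .
\]

\begin{theorem}[\textbf{Global Convergence Below $\lambda_0$}]\label{thm:wide}
Suppose that $\lambda>H\bar Y$. Choose $0<\ell\le\lambda/H$ and $\delta\in(0,1]$ with $\bar Y\le(1-\delta)\ell$, and put $\nu'=\delta\lambda/2000$. Run SGD with a constant step-size $s\le\nu'/(3\beta^2)$, and let $k_1=\lceil\frac1{\lambda s}\log(1+10\sqrt\lambda\norm{W^0}/\ell)\rceil$. For every $k\ge k_1$ there is an event $\mathcal E_k$ of probability at least $1-100\beta^2s^2k$ such that
\[
\E\big[(\Lt(W^k)-\min\Lt)\mathbf 1_{\mathcal E_k}\big]\le\frac{2\beta\ell^2}{\lambda}e^{-\nu's(k-k_1)}+\frac{3\beta^2Y^2}{2\nu'}\,s .
\]
\end{theorem}

For $W^0=0$ the hypothesis reads $\lambda>HY$, which is sharp by Theorem \ref{thm:lower}(iii).

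\begin{corollary}[\textbf{Gaussian Initialization and Any $\lambda>0$}]\label{cor:gauss}
Let $|a_j|=p^{-1/2}$ for all $j$, and suppose that $\sum_ja_j=0$ or that $\sigma$ is odd. Let $|y_i|\le B_y$ with $B_y>0$, and let $W^0$ have independent $\mathcal N(0,\varsigma^2)$ entries. For $\epsilon,\eta\in(0,1)$ put
\[
Y_\eta=B_y+K\varsigma\big(1+\sqrt{2\log(1/\eta)}\big),\qquad \Gamma=\log\frac{2+\norm{W^0}}{\epsilon\eta}.
\]
Let $\lambda>0$ be arbitrary, and assume $p\ge(2M_D'\kappa_4^2Y_\eta/\lambda)^2$. There are $c,C>0$, depending only on $\lambda,K,Y_\eta$, such that SGD with the constant step-size $s=c\eta/(\Gamma+1/\epsilon)$ satisfies $\Lt(W^k)\le\min\Lt+\epsilon$ at $k=\lceil C\Gamma/s\rceil$, with probability at least $1-3\eta$.
\end{corollary}

Here $K=M_DB_x$ and $\kappa_4\le B_x$, so the required width does not depend on $n$, $d$ or $\epsilon$. No separation of the inputs is assumed. For small initial weights the order $\lambda^{-2}$ is necessary even for sigmoid and tanh, by the last part of Theorem \ref{thm:lower}. The corollary is proved in Appendix \ref{app:gauss}.

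\section{The Geometric Method and the Proof of Lemma \ref{lem:PL}}\label{sec:geom}

The number $\rho(W)$ is the distance from the origin to the point $(r(W),\sqrt\lambda W)$. Training thus looks for the point of a surface that is nearest to the origin. In the language of \cite{Ch09}, the images of line segments on this surface have radius of curvature at least $\lambda/H$ and deflection at most $2\arctan\sqrt{\lambda_0/\lambda}$. The condition $\lambda>\lambda_0$ makes the deflection acute, and the condition $\lambda>H\rho_*$ places the origin within the radius of curvature.

The proofs use the net only through the following estimates, which are verified in Appendix \ref{app:calc}. Let $J(W)$ be the derivative of $r$ at $W$, and let
\[
e(t)=\int_0^t\min\{\Omega,Hz\}\,dz\le\min\{\Omega t,\;Ht^2/2\}.
\]

\begin{lemma}\label{lem:calc}
We have $\norm{\nabla r_i}\le K$ for every $i$. For all $W,D,V,U\in\R^{p\times d}$,
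\begin{gather}
\norm{r(W+D)-r(W)-J(W)D}_n\le e(\norm D),\label{eq:rem}\\
\tfrac{\lambda-H\rho(W)}2\norm D^2\le\Lt(W+D)-\Lt(W)-\ip{\nabla\Lt(W)}{D}\le\tfrac{\beta+H\rho(W)}2\norm D^2,\label{eq:taylor}\\
\ip{r(V+U)}{J(V+U)U}_n\ge-\tfrac14\big(\norm{r(V)}_n+e(\norm U)\big)^2,\label{eq:drift}\\
\big(\norm{r(V+U)}_n^2+\lambda\norm U^2\big)^{1/2}\le\norm{r(V)}_n+\sqrt\beta\,\norm U.\label{eq:growth}
\end{gather}
\end{lemma}

The central step compares the loss at two arbitrary points.

\begin{lemma}[\textbf{Two-Point Inequality}]\label{lem:two}
Let $\ell=\lambda/H$ and $q\in(0,1)$, and suppose that $\min\{\Omega,H\norm{W-U}\}^2\le4q\lambda$. Then
\[
\rho(W)\le\rho(U)+\frac{2q}{1-q}\big(\rho(U)-\ell\big)_++\frac{2\norm{\nabla\Lt(W)}}{(1-q)\sqrt\lambda}.
\]
\end{lemma}

\begin{proof}
We may assume that $D=U-W\ne0$. Put
\[
g=\nabla\Lt(W),\qquad u=\sqrt\lambda\norm D,\qquad \tau=\frac{\min\{\Omega,H\norm D\}}{2\sqrt\lambda}.
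\]
Then $0<\tau^2\le q$ and $\tau\le u/(2\ell)$. Evaluating the integral that defines $e$ gives
\[
e(\norm D)=2\tau u-2\tau^2\ell=2ut,\qquad\text{where } t=\tau-\tau^2\ell/u\in[\tau/2,\tau).
\]

We work in $\R^n\times\R^{p\times d}$ with the sum of the two inner products. Define
\[
\Psi(V)=\big(r(V),\,\sqrt\lambda V-g/\sqrt\lambda\big),\qquad T=\big(J(W)D,\,\sqrt\lambda D\big),\qquad C=\Psi(U)-\Psi(W).
\]
The shift by $g/\sqrt\lambda$ makes $\Psi(W)$ orthogonal to the tangent $T$, because
\[
\ip{\Psi(W)}{T}=\ip{r(W)}{J(W)D}_n+\lambda\ip WD-\ip gD=0 .
\]
Also $\big|\norm{\Psi(V)}-\rho(V)\big|\le\norm g/\sqrt\lambda$ for every $V$.

Let $\theta$ be the angle between the tangent $T$ and the chord $C$. We claim that
\begin{equation}\label{eq:angle}
\theta\le2\arctan t .
\end{equation}
This is clear if $C=T$. Otherwise, every point of the line through $T$ and $C$ has second component $\sqrt\lambda D$, so the line is at a distance $h\ge u$ from the origin. Let $\xi<\xi'$ be the positions of the two points on this line, measured from the foot of the perpendicular. By (\ref{eq:rem}), $\xi'-\xi=\norm{C-T}\le2ut$. Hence $\theta=\int_{\xi/h}^{\xi'/h}(1+z^2)^{-1}dz$ is an integral over an interval of length at most $2t$. The integrand is even and decreases in $|z|$, so the integral is at most the one over $[-t,t]$. This proves (\ref{eq:angle}).

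Put $\Theta=2\arctan\tau<\pi/2$, so that $\cos\Theta=(1-\tau^2)/(1+\tau^2)$. Using (\ref{eq:angle}), $\norm C\ge u$ and $0<t<\tau$, we get
\begin{equation}\label{eq:sine}
\norm C\sin(\Theta-\theta)\ge u\,\frac{2(\tau-t)(1+\tau t)}{(1+\tau^2)(1+t^2)}\ge\frac{2u(\tau-t)}{1+\tau^2}=\frac{2\tau^2\ell}{1+\tau^2}.
\end{equation}
Let $v=\Psi(W)/\norm{\Psi(W)}$, with $v=0$ if $\Psi(W)=0$. Since $v\perp T$, we have $\ip vC\ge-\norm C\sin\theta$, and the vector $v\cos\Theta+(T/\norm T)\sin\Theta$ has norm at most one. Pairing this vector with $\Psi(U)=\Psi(W)+C$ gives
\[
\norm{\Psi(U)}\ge\norm{\Psi(W)}\cos\Theta+\norm C\sin(\Theta-\theta).
\]
By (\ref{eq:sine}), it follows that $(1+\tau^2)\norm{\Psi(U)}\ge(1-\tau^2)\norm{\Psi(W)}+2\tau^2\ell$. Passing from $\norm\Psi$ to $\rho$, we obtain
\[
(1-\tau^2)\big(\rho(W)-\rho(U)\big)\le2\tau^2\big(\rho(U)-\ell\big)+2\norm g/\sqrt\lambda .
\]
Replace $\rho(U)-\ell$ by its positive part, divide by $1-\tau^2$, and use $\tau^2\le q$.
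\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:PL}]
Write $\rho=\rho(W)$, $g=\nabla\Lt(W)$ and $\ell=\lambda/H$. Lemma \ref{lem:two} with $U=W^*$ gives $\rho\le\bar\rho+z$, where
\[
\bar\rho=\rho_*+\frac{2q}{1-q}(\rho_*-\ell)_+,\qquad z=\frac{2\norm g}{(1-q)\sqrt\lambda}.
\]
Note that $2z^2/\delta=\norm g^2/\nu$. In the second case of (\ref{eq:Lambda}),
\[
\Lt(W)=\tfrac12\rho^2\le\tfrac{1+\delta}2\bar\rho^2+\tfrac12(1+1/\delta)z^2\le\Lambda+\norm g^2/\nu .
\]

In the first case $\rho_*\le(1-\delta)\ell$, so $\bar\rho=\rho_*$. Suppose that $\rho\le(1-\delta/2)\ell$. Then $\lambda-H\rho\ge\delta\lambda/2$, and minimizing the lower bound in (\ref{eq:taylor}) over $D$ gives
\[
\Lt(W)-\min\Lt\le\norm g^2/(\delta\lambda)\le\norm g^2/\nu .
\]
Suppose instead that $\rho>(1-\delta/2)\ell$. Then $\rho_*\le(1-\delta/2)^2\ell\le(1-\delta/2)\rho$, that is, $\rho\le\frac2\delta(\rho-\rho_*)$. Therefore
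\[
\Lt(W)-\min\Lt\le\rho\,(\rho-\rho_*)\le\tfrac2\delta(\rho-\rho_*)^2\le\tfrac2\delta z^2=\norm g^2/\nu .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\begin{proof}
Let $\E_k$ denote expectation given $W^0,\dots,W^k$, and let $\rho_k=\rho(W^k)$. We have $\E_kG^k=\nabla\Lt(W^k)$. By Jensen's inequality over the mini-batch and then Cauchy--Schwarz,
\begin{equation}\label{eq:second}
\E_k\norm{G^k}^2\le\frac1n\sum_i\big(K|r_i(W^k)|+\lambda\norm{W^k}\big)^2\le\beta\rho_k^2 .
\end{equation}
The upper bound in (\ref{eq:taylor}), with $D=-s_kG^k$, now gives
\begin{equation}\label{eq:descent}
\E_k\Lt(W^{k+1})\le\Lt(W^k)-s_k\norm{\nabla\Lt(W^k)}^2+\tfrac12s_k^2\,\beta(\beta+H\rho_k)\rho_k^2 .
\end{equation}

The last term is not bounded on the weight space, so we control it by moments. Appendix \ref{app:moment} shows that, under either step-size rule,
\begin{equation}\label{eq:moment}
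\E\rho_k^4\le36P^4\qquad\text{for all }k\ge k_0 .
\end{equation}
For such $k$ we thus have $\E\rho_k^2\le6P^2$ and $\E\rho_k^3\le6^{3/2}P^3\le16P^3$. The last term of (\ref{eq:descent}) then has expectation at most $Ns_k^2$.

Put $\Delta_k=\E\Lt(W^{k_0+k})-\Lambda$. Lemma \ref{lem:PL} applies at every point, so
\[
\Delta_0\le3P^2,\qquad \Delta_{k+1}\le(1-\nu s_{k_0+k})\Delta_k+Ns_{k_0+k}^2 .
\]
Since $\nu s<1$, summing a geometric series proves (a).

For (b), put $m=2/(\nu s)\ge2$ and $Q=\max\{3P^2m,\,4N/\nu^2\}$, so that $s_{k_0+k}=2/(\nu(k+m))$. We show by induction that $\Delta_k\le Q/(k+m)$. This holds for $k=0$. If it holds for $k$, then with $j=k+m$,
\[
\Delta_{k+1}\le\Big(1-\frac2j\Big)\frac Qj+\frac Q{j^2}=\frac{Q(j-1)}{j^2}\le\frac Q{j+1}.
\]
This proves (b). The two assertions about $\Lambda$ follow from (\ref{eq:Lambda}), $\rho_*\le Y$ and $(\rho_*-\lambda/H)_+\le\rho_*$.
\end{proof}

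\section{Proof of Theorem \ref{thm:wide}}\label{sec:proofwide}

Weight decay shrinks the initial weights along the segment to the origin. We show that the iterates stay near this moving point until they reach the region where Lemma \ref{lem:PL} applies.

\begin{proof}
Lemma \ref{lem:calc}, and hence everything deduced from it, remains true if $H$ is replaced by a larger number. So we may assume that $H=\lambda/\ell$.

\emph{Confinement.} Note that $s\lambda<1$. Put $V^k=(1-s\lambda)^kW^0$, $U^k=W^k-V^k$ and $u_k=\sqrt\lambda\norm{U^k}$. Then $\norm{r(V^k)}_n\le\bar Y\le\ell$, $U^0=0$, and
\[
U^{k+1}=U^k-s\hat G^k,\qquad \hat G^k=\frac1b\sum_{i\in\mathcal B_k}r_i(W^k)\nabla r_i(W^k)+\lambda U^k .
\]
By (\ref{eq:drift}) and $e(\norm{U^k})\le u_k^2/(2\ell)$,
\[
\ip{\E_k\hat G^k}{U^k}\ge u_k^2-\tfrac14\Big(\ell+\frac{u_k^2}{2\ell}\Big)^2 .
\]
The right side is nonnegative when $0.6\ell\le u_k\le0.8\ell$, because $1+x^2/2\le2x$ on $[0.6,0.8]$. When $u_k\le0.8\ell$, the argument for (\ref{eq:second}) together with (\ref{eq:growth}) gives
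\[
\E_k\norm{\hat G^k}^2\le\beta\big(\ell+\sqrt\beta\norm{U^k}\big)^2\le4\beta^2\ell^2/\lambda .
\]

Let $\phi(U)=(\sqrt\lambda\norm U-0.6\ell)_+^2$. This is $\lambda$ times the squared distance to a ball, so its gradient is $2\lambda$-Lipschitz. The gradient is a nonnegative multiple of $U$, and it vanishes when $\sqrt\lambda\norm U\le0.6\ell$. Hence, whenever $u_k\le0.8\ell$,
\[
\E_k\phi(U^{k+1})\le\phi(U^k)+\lambda s^2\E_k\norm{\hat G^k}^2\le\phi(U^k)+4\beta^2\ell^2s^2 .
\]
Let $\mathcal T$ be the first $k$ with $u_k>0.8\ell$, and let $\mathcal E_k=\{\mathcal T>k\}$. Then $\E\phi(U^{\min\{k,\mathcal T\}})\le4\beta^2\ell^2s^2k$, while $\phi(U^{\mathcal T})>0.04\ell^2$ when $\mathcal T$ is finite. By Markov's inequality, $\mathcal E_k$ fails with probability at most $100\beta^2s^2k$.

\emph{Convergence.} For $k\ge k_1$ we have $\sqrt\lambda\norm{V^k}\le0.1\ell$, so $\sqrt\lambda\norm{W^k}\le0.9\ell$ on $\mathcal E_k$. Also $\sqrt\lambda\norm{W^*}\le\rho_*\le Y\le(1-\delta)\ell$. On $\mathcal E_k$ it follows that
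\[
\frac{H^2\norm{W^k-W^*}^2}{4\lambda}=\frac{\lambda\norm{W^k-W^*}^2}{4\ell^2}\le0.95^2 .
\]
So Lemma \ref{lem:PL} applies at $W^k$ with $q=0.95^2$, $\Lambda=\min\Lt$ and $\nu\ge\delta\lambda/1000=2\nu'$. By (\ref{eq:growth}) with $V=0$, we also have $\rho_k\le2\ell\sqrt{\beta/\lambda}$, and hence $H\rho_k\le2\beta$.

Write $Z_k=\Lt(W^k)-\min\Lt\ge0$, so that $\rho_k^2\le2Z_k+Y^2$. Inequality (\ref{eq:descent}) holds for every $\lambda>0$, and on $\mathcal E_k$ it gives
\[
\E_kZ_{k+1}\le(1-2\nu's)Z_k+\tfrac32\beta^2s^2(2Z_k+Y^2)\le(1-\nu's)Z_k+\tfrac32\beta^2Y^2s^2 .
\]
Since $\mathcal E_{k+1}\subseteq\mathcal E_k$, the numbers $\E[Z_k\mathbf 1_{\mathcal E_k}]$ obey the same recursion. At $k=k_1$ their value is at most $2\beta\ell^2/\lambda$, by the bound on $\rho_k$. Summing the recursion finishes the proof.
\end{proof}

\section{Losses That Trap SGD: Proof of Theorem \ref{thm:lower}}\label{sec:traps}

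When $n=1$, SGD is gradient descent. Suppose that on a ball centred at a stationary point the loss is quadratic, with Hessian between $\lambda I$ and $\beta I$. A step of size at most $1/\beta$ then maps the ball into itself, so the centre is a trap. All the traps below are of this kind. Since $d=1$, we regard $W$ as a vector in $\R^p$.

\begin{proof}[Proof of (i) and (ii)]
Choose $q'\in(0,1]$ with $q'<\lambda_0/\lambda$. Put
\[
\gamma=\frac{\sqrt{q'\lambda}}{\norm a_2B_x}<\frac\omega2,\qquad c=\frac{1-q'}{1+q'},\qquad S=\{0\}\cup\{a_j,\,-ca_j:1\le j\le p\}.
\]
We first build an activation that meets the line $z\mapsto\gamma z$ at every point of $S$, but with slope $-\gamma$.

Let $\sigma_0$ be smooth and equal to $\gamma z$ on an open interval containing $S$, with $\sigma_0'$ compactly supported and $0\le\sigma_0'\le\gamma$. Let $\chi$ be smooth, odd and supported in $[-1,1]$, with $\chi'=-2\gamma$ near $0$ and $-2\gamma\le\chi'\le\omega/2-\gamma$. Such a function exists, because a narrow enough negative dip of $\chi'$ at $0$ can be balanced by a shallow positive part on each side. For small $\zeta>0$, consider
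\[
\sigma_1(z)=\sigma_0(z)+\zeta\sum_{\alpha\in S}\chi\big((z-\alpha)/\zeta\big).
\]
The summands have disjoint supports, which lie in the interval where $\sigma_0$ is linear. So $\sigma_1$ and $\sigma_1''$ are bounded and $|\sigma_1'|\le\omega/2$. For each $\alpha\in S$ we have $\sigma_1(\alpha)=\gamma\alpha$ and $\sigma_1'=-\gamma$ near $\alpha$. Put $\sigma(z)=t\sigma_1(z/t)$, with $t$ so large that $|\sigma''|\le M_D'$. This activation is admissible.

Now set
\[
W^\circ=\frac{t}{B_x}\,a,\qquad r^\circ=\frac{\lambda t}{\gamma B_x^2},\qquad y_1=-(1-q')\,r^\circ .
\]
The output of the net at $W^\circ$ is $\gamma t\norm a_2^2=q'r^\circ$, so $r_1(W^\circ)=r^\circ$. Near $W^\circ$ the residual is affine with gradient $-\gamma B_xa$. Hence
\[
\nabla\Lt(W^\circ)=-r^\circ\gamma B_xa+\lambda ta/B_x=0,
\]
and near $W^\circ$ the loss is quadratic with Hessian $\lambda I+\gamma^2B_x^2aa^\top\preceq\beta I$. So $W^\circ$ is a trap. Since $\lambda\norm{W^\circ}^2=q'(r^\circ)^2$, its loss is $\frac12(1+q')(r^\circ)^2>0$.

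At the point $-cW^\circ$ the residual is $(1-q'-cq')r^\circ=cr^\circ$. Therefore
\[
\min\Lt\le\Lt(-cW^\circ)=c^2\Lt(W^\circ).
\]
For (i) take $q'=1$, which gives $y_1=0$ and $r(0)=0$. For (ii) take $q'$ so close to $q$ that $c^{-2}>A$.
\end{proof}

\begin{proof}[Proof of (iii)]
Choose $j$ with $|a_j|=\norm a_\infty$, and let $y_1=B\operatorname{sign}(a_j)$. Take $w>0$ so small that $H^2w^2<4(HB-\lambda)$ and that $z_0=B_xw$ satisfies $M_D'z_0\le\omega$. Consider first the activation
\[
\sigma_0(z)=M_D'\int_{-\infty}^z\big(z_0-|\xi-z_0|\big)_+\,d\xi .
\]
It is bounded, nondecreasing and admissible. It vanishes for $z\le0$, and $\sigma_0(z_0)=M_D'z_0^2/2$. Let $U$ have the entry $w$ in position $j$ and zeros elsewhere. Then
\[
\Lt(U)=\tfrac12\big(B-Hw^2/2\big)^2+\tfrac\lambda2w^2<\tfrac12B^2=\Lt(0).
\]
Let $\sigma$ be the convolution of $\sigma_0$ with a smooth probability density supported in $[\zeta,2\zeta]$. It is smooth, bounded, nondecreasing and admissible, and for small $\zeta>0$ the strict inequality $\Lt(U)<\Lt(0)$ persists. Since $\sigma$ vanishes on $(-\infty,\zeta]$, we have $\Lt(W)=\frac12B^2+\frac\lambda2\norm W^2$ near $0$. So $0$ is a trap.
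\end{proof}

\begin{proof}[Proof of the claim for sigmoid and tanh]
Take $x_1=1$ and $x_2=\frac12$, with labels such that $r(0)=(B/2,-B)$. Then $\sum_ir_i(0)x_i=0$, so $0$ is stationary. As $\sigma''(0)=0$, the Hessian there is at least $\lambda I$.

Choose $j$ with $|a_j|=\alpha:=\norm a_\infty$. Let $U$ have the entry $w\operatorname{sign}(a_j)$ in position $j$ and zeros elsewhere, where $w=2$ for tanh and $w=4$ for sigmoid. Then $r(U)-r(0)=h\alpha(\tanh2,\tanh1)$, with $h=1$ and $h=\frac12$ respectively. Since $2\tanh1-\tanh2>0.55$,
\[
\Lt(U)-\Lt(0)\le-\frac{0.55}{8}\alpha B+\frac{\alpha^2}2+8\lambda\le(-0.068+0.025+0.04)\,\alpha B<0 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conc}

For depth $2$ nets with a fixed outer layer, the regularization that SGD needs in the worst case is the larger of two explicit quantities. One is set by the range of slopes of the activation, and it guards against traps far from the origin. The other is set by the curvature of the activation and the size of the labels, and under the usual scaling it vanishes as the width grows.

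The formula for $\lambda_\star$ is exact over the class of activations with given $\omega$ and $M_D'$, apart from the boundary case $\lambda=\lambda_\star$, which we have not settled. For a single activation such as tanh, we have shown only that the second term has the right order. Its exact threshold is open. We also do not know whether a comparable formula exists when the outer layer is trained, since the derivative of the residual is then unbounded.

\begin{thebibliography}{99}\small
\bibitem{ALS} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{Ch91} G.~Chavent. New size $\times$ curvature conditions for strict quasiconvexity of sets. \emph{SIAM J. Control Optim.} 29, 1991.
\bibitem{Ch09} G.~Chavent. \emph{Nonlinear Least Squares for Inverse Problems}. Springer, 2009.
\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
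\bibitem{GJM} P.~Gopalani, S.~Jha and A.~Mukherjee. Global convergence of SGD for logistic loss on two layer neural nets. arXiv:2309.09258.
\bibitem{GM} P.~Gopalani and A.~Mukherjee. Global convergence of SGD on two layer neural nets. \emph{Information and Inference}, doi:10.1093/imaiai/iaae035. arXiv:2210.11452.
\bibitem{KNS} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L ojasiewicz condition. ECML PKDD, 2016.
\bibitem{KJM} D.~Kumar, S.~Jha and A.~Mukherjee. Langevin Monte-Carlo provably learns depth two neural nets at any size and data. \emph{TMLR}, 2026. arXiv:2503.10428.
\bibitem{LJY} Y.~Lei, R.~Jin and Y.~Ying. Stability and generalization analysis of gradient methods for shallow neural networks. arXiv:2209.09298.
\bibitem{LZB} C.~Liu, L.~Zhu and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
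\bibitem{MMN} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{MHKC} P.~Mertikopoulos, N.~Hallak, A.~Kavis and V.~Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. NeurIPS, 2020.
\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{Polyak} B.~T.~Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.} 3, 1963.
\bibitem{RRT} M.~Raginsky, A.~Rakhlin and M.~Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.
\bibitem{RK} D.~Richards and I.~Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. arXiv:2107.12723.
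\bibitem{SSJ} B.~Shi, W.~J.~Su and M.~I.~Jordan. On learning rates and Schr\"odinger operators. \emph{JMLR} 24, 2023.
\bibitem{SKFMS} Z.~Sun, D.~Kumar, A.~F.~Frangi, A.~Mukherjee and M.~Sun. Convergent stochastic training of multi-headed attention and understanding LoRA. arXiv:2605.07959.
\bibitem{TGHSS} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
\bibitem{WKB} Y.~Wang, I.~G.~Kevrekidis and M.~Belkin. A theoretical analysis of generalization dynamics in neural networks under gradient descent with weight decay. arXiv:2609.07755.
\end{thebibliography}

\appendix

\section{Bounding the Derivatives of the Net: Proof of Lemma \ref{lem:calc}}\label{app:calc}

Let $W_j\in\R^d$ be the $j$-th row of $W$. The $j$-th row of $\nabla r_i(W)$ is $a_j\sigma'(W_j^\top x_i)x_i$. So $\norm{\nabla r_i}\le K$, and $r$ is $K$-Lipschitz. The map $U\mapsto(r(V+U),\sqrt\lambda U)$ is then $\sqrt\beta$-Lipschitz, which gives (\ref{eq:growth}).

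For matrices $F$ and $D$, the $i$-th entry of $(J(W+F)-J(W))D$ is
\[
\sum_ja_j\big[\sigma'((W_j+F_j)^\top x_i)-\sigma'(W_j^\top x_i)\big]D_j^\top x_i .
\]
Its absolute value is at most $\omega\norm a_2(\sum_j(D_j^\top x_i)^2)^{1/2}$, so the vector has $\norm{\cdot}_n$-norm at most $\Omega\norm D$. The absolute value is also at most $M_D'\norm a_\infty\sum_j|F_j^\top x_i|\,|D_j^\top x_i|$. By the triangle inequality over $j$ and Cauchy--Schwarz over $i$, the norm is also at most
\[
M_D'\norm a_\infty\kappa_4^2\sum_j\norm{F_j}_2\norm{D_j}_2\le H\norm F\norm D .
\]
Taking $F=tD$ and integrating over $t\in[0,1]$ proves (\ref{eq:rem}).

With $\varepsilon=r(W+D)-r(W)-J(W)D$, the middle expression in (\ref{eq:taylor}) equals
\[
\ip{r(W)}{\varepsilon}_n+\tfrac12\norm{r(W+D)-r(W)}_n^2+\tfrac\lambda2\norm D^2 .
\]
The first term has absolute value at most $\frac12H\rho(W)\norm D^2$. The second lies between $0$ and $\frac12K^2\norm D^2$. This proves (\ref{eq:taylor}).

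Finally, apply (\ref{eq:rem}) at $W=V+U$ with $D=-U$. It gives $J(W)U=r(W)-r(V)+\varepsilon$ with $\norm\varepsilon_n\le e(\norm U)$. Therefore
\[
\ip{r(W)}{J(W)U}_n\ge\norm{r(W)}_n^2-\norm{r(W)}_n\big(\norm{r(V)}_n+e(\norm U)\big),
\]
and (\ref{eq:drift}) follows from $x^2-xy\ge-y^2/4$. \qed

\section{Bounding the Moments of the Iterates}\label{app:moment}

We prove (\ref{eq:moment}). Put $R=P/\sqrt\beta=\sqrt\beta B/\mu$. Apply (\ref{eq:drift}) with $V=0$, and use $e(t)\le2\sqrt{\lambda_0}\,t$. For every $W$ this gives
\begin{align*}
\ip{\nabla\Lt(W)}{W}&\ge\mu\norm W^2-\sqrt{\lambda_0}\,Y\norm W-\frac{Y^2}4\\
&\ge\frac\mu2\norm W^2-\frac{\lambda Y^2}{2\mu}\ge\frac\mu2\big(\norm W^2-R^2\big).
\end{align*}
Let $X_k=\norm{W^k}^2+R^2$. For every mini-batch,
\[
\norm{G^k}\le K(B+K\norm{W^k})+\lambda\norm{W^k}\le\beta(R+\norm{W^k}),
\]
so $\norm{G^k}^2\le2\beta^2X_k$. We have $X_{k+1}-X_k=-2s_k\ip{G^k}{W^k}+s_k^2\norm{G^k}^2$ and $s_k\beta\le1/26$. Hence
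\[
\E_k[X_{k+1}-X_k]\le-s_k\mu(X_k-2R^2)+2s_k^2\beta^2X_k,\qquad |X_{k+1}-X_k|\le3s_k\beta X_k .
\]
Expanding the square, and using $13s_k\beta^2\le\mu/2$ and $4R^2X_k\le\frac12X_k^2+8R^4$, we get
\begin{align*}
\E_kX_{k+1}^2&\le(1-2s_k\mu+13s_k^2\beta^2)X_k^2+4s_k\mu R^2X_k\\
&\le(1-s_k\mu)X_k^2+8s_k\mu R^4 .
\end{align*}
Thus $\E X_k^2\le8R^4+X_0^2\exp(-\mu\sum_{j<k}s_j)$. Since $X_0/R^2=1+\beta\norm{W^0}^2/P^2$, this is at most $9R^4$ for $k\ge k_0$.

By (\ref{eq:growth}) and $Y\le B\le\sqrt\beta R$, we have $\rho_k^2\le2\beta X_k$. So $\E\rho_k^4\le36\beta^2R^4=36P^4$ for $k\ge k_0$. \qed

\section{The Gaussian Initialization: Proof of Corollary \ref{cor:gauss}}\label{app:gauss}

Under either hypothesis the net vanishes at $W=0$, so $Y\le B_y$. We also have
\[
\bar Y\le Y+\int_0^1\norm{J(tW^0)W^0}_n\,dt .
\]
The $i$-th entry of $J(tW^0)W^0$ is $\sum_ja_jz_j\sigma'(tz_j)$, where the $z_j=(W_j^0)^\top x_i$ are independent and identically distributed centred Gaussians of variance at most $\varsigma^2B_x^2$. This sum has mean zero, because $\sum_ja_j=0$ or $\sigma'$ is even. Its variance is at most $K^2\varsigma^2$. Hence $\E\bar Y\le B_y+K\varsigma$.

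The Gaussian concentration inequality says that a $K$-Lipschitz function of independent $\mathcal N(0,\varsigma^2)$ variables exceeds its mean by more than $K\varsigma t$ with probability at most $e^{-t^2/2}$. The map $W^0\mapsto\bar Y$ is $K$-Lipschitz. So $\bar Y\le Y_\eta$ with probability at least $1-\eta$.

Condition on such a $W^0$. The assumption on $p$ says that $2Y_\eta\le\lambda/H$, so Theorem \ref{thm:wide} applies with $\ell=2Y_\eta$ and $\delta=1/2$. For every permitted $s$ we have $sk_1\le\lambda^{-1}(1+\log(1+10\sqrt\lambda\norm{W^0}/\ell))$. We can therefore choose $C$ so that $k=\lceil C\Gamma/s\rceil$ is at least $k_1$ and the first term in the bound of that theorem is at most $\epsilon\eta/2$.

Next choose $c$ so small that $s$ is permitted, the second term is at most $\epsilon\eta/2$, and $100\beta^2s^2k\le\eta$. By Markov's inequality, the probability that $\mathcal E_k$ occurs and $\Lt(W^k)>\min\Lt+\epsilon$ is at most $\eta$. Adding the three failure probabilities proves the corollary. \qed

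\end{document}
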